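# A dichotomy for the integrality gap of low-congestion routing and column-restricted packing problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the classes of 0/1 matrices on which column-restricted packing programs have bounded integrality gap, under the usual assumption that no demand exceeds the smallest capacity. Let demands be at most 1 and capacities at least $B$. The gap is bounded if and only if the $(\lfloor B\rfloor+1)$-uniform hypergraphs whose incidence matrices occur as submatrices have bounded fractional chromatic number. Moreover, if the gap of a class is finite for one value of $B$, then it is $1+O(\sqrt{(\ln B)/B})$ as $B\to\infty$, and a randomized polynomial-time algorithm attains this ratio. No sparsity is assumed. The same results hold for low-congestion routing over given sets of paths. One consequence is a constant-factor approximation for these problems on balanced matrices, with non-uniform capacities and demands.

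*Keywords:* Approximation algorithms; Packing; Integer programming; Routing; Balanced matrices

## 1. Introduction

Let $M$ be a 0/1 matrix with $n$ columns, and give column $j$ a *demand* $\rho_j>0$ and a *weight* $w_j\ge0$. Put $A_{i,j}=\rho_jM_{i,j}$. A *column-restricted packing integer program* (CPIP) [14] maximizes $w^{\mathrm T}x$ subject to $Ax\le b$ and $x_j\in\{0,1,\dots,d_j\}$. We call $M$ its *pattern* and the $b_i$ its *capacities*. In a *low-congestion routing problem* (LCRP) [3], the variables are binary, the columns are partitioned into groups, and at most one column may be chosen from each group. Here rows are network links, and a group lists the candidate paths of one request.

Throughout, we assume that $\rho_j\le1$ for all $j$ and that $B=\min_ib_i\ge1$. Up to scaling, this is the standard no-bottleneck assumption. We write $y^*$ for the optimum of the linear programming (LP) relaxation. The *integrality gap* is the ratio of $y^*$ to the integral optimum.

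Baveja and Srinivasan [3] showed that the gap of both problems is $O(t^{1/\lfloor B\rfloor})$, where $t\ge1$ bounds the column sums of $A$. Column-sparsity bounds were later obtained for general packing programs [2,8]. It is also observed in [3] that CPIPs include the maximum independent set problem, so a good guarantee for all of them cannot be expected. On the other hand, sparse columns are far from necessary: every totally unimodular pattern has bounded gap [7]. This raises the question of exactly which patterns keep the fractional and integral optima close. We show that the independent set problem, in graphs and uniform hypergraphs, is the only obstruction.

Say that a matrix is *derived from* $M$ if it is obtained by deleting rows and by deleting or repeating columns. An *instance on* $M$ is a CPIP or LCRP whose pattern is derived from $M$. For an integer $h\ge1$ we use two parameters.

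(a) $\chi_h(M)$ is the largest fractional chromatic number of an $(h+1)$-uniform hypergraph whose edge–vertex incidence matrix is a submatrix of $M$. We set it to 2 if this number is smaller.

(b) $\Gamma_h(M)$ is the supremum of the gaps of CPIPs on $M$ in which every demand is 1 and every capacity is $h$.

Thus $\Gamma_1(M)$ is the worst gap of weighted set packing on submatrices of $M$. It is easy to see that $\chi_h\le2\Gamma_h$. Put $\lambda=h^2\chi_h(M)$. Theorem 3.1 gives the following for every instance on $M$.

- If $B\ge h$, the gap is at most $\lambda^{O(\lambda)}$, and also at most $O(\Gamma_h\lambda^2\ln^2\lambda)$. These are existence bounds. The second becomes algorithmic given an LP-based algorithm for the programs in (b).
- If $B\ge K\lambda^2\varepsilon^{-2}\ln(\lambda/\varepsilon)$, for an absolute constant $K$ and $\varepsilon\in(0,1/2]$, a randomized polynomial-time algorithm finds a feasible solution of expected value at least $(1-\varepsilon)y^*$.

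Neither statement involves the size or the sparsity of $M$. Together they give a dichotomy for every class of patterns (Corollary 3.1): either the gap is unbounded at every capacity, or it tends to 1 as the capacity grows. They also show that if set packing has gap at most $\Gamma$ on the submatrices of $M$, then non-uniform capacities, demands and choices of paths together raise the gap to at most $O(\Gamma^3\ln^2(2\Gamma))$.

Three lines of earlier work are closest.

*Balanced matrices.* A 0/1 matrix is balanced if the incidence matrix of no odd cycle is a submatrix. Set packing on such a matrix has gap 1 [4,11]. Our characterization is an approximate version of this theorem. It permits any bounded fractional chromatic number in place of bipartiteness, and it covers non-uniform capacities and demands.

*Removing demands.* Building on [14], Chekuri, Mydlarz and Shepherd [7] bound the gap of a CPIP by 11.542 times the gap for unit demands. Their hypothesis concerns *all* integral capacity vectors, whereas ours concerns one uniform capacity.

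*Geometric packing.* Ene, Har-Peled and Raichel [10] reduce uniform capacities to unit capacities. For non-uniform capacities, extending [6], they assume that every set of columns has few small intersections with the rows. Such counting hypotheses are unavailable here. The graphs in (a), often called Delaunay graphs, may be dense even when they are bipartite.

We know of no earlier size-independent bound for non-uniform capacities that assumes only a bound on $\chi_h$ or $\Gamma_h$, even for $h=1$ and unit demands. For column-sparse patterns we do not improve the bounds of [2,3,8].

The main step is an inverse theorem. If $\chi_h$ is bounded, then each row can be assembled from a few pieces, each of which is charged to a column that is responsible for few pieces (Lemmas 3.1 and 3.2). So a form of sparsity is hidden in every pattern with bounded gap. The proof conditions on a small random part of a solution, an idea familiar from correlation rounding [16]. We exploit the structure by repeated halving, in the manner of quasi-uniform sampling [5,18], and by grouping demands as in [14].

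## 2. Preliminaries

### 2.1. Patterns and their hypergraphs

We identify a row $r$ with the set of columns in which it has a 1. For a set $S$ of columns, $w(S)$ and $\rho(S)$ denote total weight and total demand. A CPIP is an LCRP with $d_j$ copies of column $j$, each in its own group. We therefore work with LCRPs, and return to CPIPs only when discussing running time.

Fix $M$ and $h$, and put
$$\chi=\chi_h(M),\qquad \lambda=h^2\chi,\qquad k=\lceil8h\chi\rceil\ge16 .$$
From now on, "a matrix" means a matrix derived from $M$. The symbols $K_1,K_2,\dots$ and the $O(\cdot)$ notation denote absolute constants unless stated otherwise.

For a set $U$ of columns, let $\mathcal H(U)$ be the hypergraph on $U$ whose edges are the sets $r\cap U$ of size exactly $h+1$. A set is *independent* if it contains no edge. The *fractional chromatic number* is the least $c$ such that, for all non-negative weights, some independent set has a $1/c$ fraction of the total weight. By the minimax theorem, this holds exactly when some random independent set contains each vertex with probability at least $1/c$. By discarding vertices at random, we can make these probabilities exactly $1/c$.

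Give every column of $U$ the value $h/(h+1)$, and keep only the rows that define edges of $\mathcal H(U)$. This is a feasible fractional solution at capacity $h$, and the integral solutions are the independent sets. Hence
$$\chi_h(M)\le2\Gamma_h(M).\tag{1}$$

**Lemma 2.1.** *Let $U$ be a set of columns of a matrix.*

(i) *$\mathcal H(U)$ has fractional chromatic number at most $\chi$.*

(ii) *There are at most $(|U|+1)^{h\chi}$ distinct sets $r\cap U$.*

**Proof.** (i) Only repeated columns need an argument. Let $U_0$ be the set of columns of $M$ with a copy in $U$. Take a random independent set of $\mathcal H(U_0)$ containing each vertex with probability $1/\chi$. Keep a column that has one copy in $U$ if it lies in this set. For a column with several copies in $U$, drop one copy at random and keep the others. An edge that contains a repeated column contains all its copies, so it is not kept entirely. Every other edge is an edge of $\mathcal H(U_0)$. So the result is independent, and it contains each vertex with probability at least $\min\{1/2,1/\chi\}=1/\chi$.

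(ii) Suppose that every subset of some set $U'$ with $|U'|>h$ has the form $r\cap U'$. Then $\mathcal H(U')$ is complete, so $|U'|/h\le\chi$. Thus the rows have VC-dimension $D\le h\chi$. The Sauer–Shelah lemma [17] bounds the number of sets $r\cap U$ by $\sum_{i\le D}\binom{|U|}{i}\le(|U|+1)^{h\chi}$. □

### 2.2. An ordering lemma

We use standard facts about entropy and mutual information $\mathrm{MI}$, with natural logarithms [9]. Let $H(q)\le q\ln(\mathrm e/q)$ be the entropy of a bit with mean $q$. For a random subset $X$ of an ordered set, $X_v$ is the indicator of $v\in X$, and $X_{<v}$ is the list of indicators that precede $v$.

**Lemma 2.2.** *Let $R$ and $X$ be jointly distributed random subsets of a finite set $V$. Suppose that the indicators $R_v$ are independent and that $\Pr[v\in X]=q$ for all $v$. Then $V$ can be ordered so that $\mathrm{MI}(R_v;X_{<v})\le H(q)$ for all $v$.*

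**Proof.** For $U\subseteq V$, independence of the $R_v$ gives
$$\sum_{v\in U}\mathrm{MI}(R_v;X\cap U)\le\mathrm{MI}(R\cap U;X\cap U)\le|U|\,H(q).$$
So every nonempty $U$ has an element $v$ with $\mathrm{MI}(R_v;X\cap U)\le H(q)$. Start with $U=V$, place such an element last, and recurse on the rest of $U$. □

## 3. Results

We begin with the structure of the rows. Given an integer $s\ge k$, call a row *short* if it has at most $s$ columns.

**Lemma 3.1.** *Let $s\ge k$ and $\Delta=s^{72h^2}$. For every matrix there are an ordering of its columns and a graph $G$ on its columns such that:*

(i) *each column has at most $\Delta$ later neighbours;*

(ii) *any $k$ columns that lie in a common short row contain an edge of $G$.*

**Proof.** We construct an ordering in which each column has at most $\Delta$ *earlier* neighbours; reversing it gives (i).

Put $p=s^{-13h}$ and $\delta=s^{-3}$. Let $R$ contain each column independently with probability $p$. Given $R$, let $I$ be a random independent set of $\mathcal H(R)$ containing each column of $R$ with probability exactly $1/\chi$. Let $X$ contain each column of $I$ independently with probability $\delta$. Order the columns by Lemma 2.2, with $q=\delta p/\chi$. Since $8h\chi\le s$ and $s\ge16$,
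$$\mathrm{MI}(R_v;X_{<v})\le\frac{\delta p}{\chi}\ln\frac{\mathrm e\chi}{\delta p}\le\frac{\delta p}{\chi}\cdot17h\ln s\le\frac{p}{8\chi^2}.\tag{2}$$

*Open columns.* Let $g_v=\Pr[v\in I\mid X_{<v}]$. Call $v$ *open* if $g_v\ge p/(4\chi)$, and denote this event by $O_v$. It is determined by $X_{<v}$. When it occurs,
$$\Pr[v\in X\mid X_{<v}]=\delta g_v\ge\theta,\qquad\text{where }\theta=\frac{\delta p}{4\chi}\ge s^{-17h}.$$
Since $\mathrm E[g_v]=p/\chi$, we have $\Pr[O_v\wedge(v\in I)]\ge3p/(4\chi)$. As $I\subseteq R$, this gives $\Pr[O_v\mid v\in R]\ge3/(4\chi)$.

The mutual information in (2) is at least $p$ times the relative entropy of the law of $X_{<v}$ given $v\in R$ with respect to its unconditional law. By Pinsker's inequality, it is therefore at least $2p(\Pr[O_v\mid v\in R]-\Pr[O_v])^2$. So the two probabilities differ by at most $1/(4\chi)$, and
$$\Pr[O_v]\ge\frac1{2\chi}.\tag{3}$$

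*The graph.* For $u<v$, let
$$D_{u,v}=\Pr[O_v\mid X_{<u},X_u]-\Pr[O_v\mid X_{<u}].$$
For fixed $v$ these are martingale differences, and their sum is $\mathbf 1_{O_v}-\Pr[O_v]$. Hence $\sum_{u<v}\mathrm E[D_{u,v}^2]\le1$. Join $u$ to $v$ if $\mathrm E[D_{u,v}^2]\ge1/\Delta$. Each $v$ then has at most $\Delta$ earlier neighbours.

*Proof of* (ii). Suppose that a short row $r$ contains a set $F$ of $k$ columns that spans no edge. We define a second law $Q$ for $X$ by generating the indicators in order. Each $X_u$ is drawn from its original conditional law given $X_{<u}$, with one exception: the first $h+1$ columns of $F$ that are found to be open are put into $X$ with certainty. Each such step multiplies the probability of the history by at most $1/\theta$. So for every event $\mathcal E$ determined by $X$,
$$Q(\mathcal E)\le\theta^{-(h+1)}\Pr[\mathcal E].\tag{4}$$

Let $v\in F$ and $u<v$. If $u\notin F$, then $X_u$ has its original conditional law under $Q$, so $\mathrm E_Q[D_{u,v}]=0$. If $u\in F$, then $u$ and $v$ are not adjacent, and (4) with the Cauchy–Schwarz inequality gives
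$$|\mathrm E_Q[D_{u,v}]|\le\theta^{-(h+1)}\Delta^{-1/2}\le s^{34h^2-36h^2}\le s^{-2}.$$
Summing over $u$ and using (3), we obtain $Q(O_v)\ge1/(2\chi)-k/s^2\ge1/(4\chi)$.

Under $Q$, the expected number of open columns in $F$ is thus at least $k/(4\chi)\ge2h$. This number never exceeds $k$, so it exceeds $h$ with $Q$-probability at least $1/k$. When it does, $h+1$ columns of $F$ are put into $X$. By (4),
$$\Pr[\,|X\cap F|>h\,]\ge\theta^{h+1}/k.\tag{5}$$

On the other hand, suppose that $h+1$ columns of $F$ lie in $X\subseteq I$. They do not form an edge of $\mathcal H(R)$, so $R$ contains a further column of $r$. Hence the probability in (5) is at most $k^{h+1}sp^{h+2}$. Comparing the two bounds gives
$$p\ge\frac1{ks}\Big(\frac{\delta}{4\chi k}\Big)^{h+1}\ge s^{-5(h+1)-2}\ge s^{-12h},$$
contrary to the choice of $p$. □

The next lemma turns this graph into a decomposition of the rows. Put $L=160kh^2$.

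**Lemma 3.2.** *Let $s\ge k$. For every matrix, each column $a$ can be assigned a family $\mathcal P_a$ of at most $s^L$ sets of columns, with the following property. For every short row $r$ and every $T\subseteq r$, there are fewer than $k$ columns $a_i\in T$ and pairwise disjoint sets $P_i\in\mathcal P_{a_i}$ such that $T\subseteq\bigcup_iP_i\subseteq r$.*

**Proof.** Take the graph and ordering of Lemma 3.1. Let $N[u]$ consist of $u$ and its later neighbours, and let $N[C]=\bigcup_{u\in C}N[u]$.

Fix a short row $r$. Call $Y\subseteq r$ *closed* if $r\cap N[Y]=Y$. Unions and intersections of closed sets are closed. For closed $Y$, scan $Y$ in order and select each column that is not adjacent to one already selected. The selected set $C(Y)$ spans no edge, and $Y\subseteq N[C(Y)]$. Therefore
$$|C(Y)|<k\qquad\text{and}\qquad Y=r\cap N[C(Y)].\tag{6}$$
For $a\in r$, let $U(a,r)$ be the set of columns reachable from $a$ by increasing paths of $G$ inside $r$, including $a$ itself. This set is closed. Define $\mathcal P_a$ to consist of all sets
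$$U(a,r)\setminus N[C'],\qquad r\ni a\text{ short},\quad C'\subseteq U(a,r),\quad|C'|<k.$$

To count these sets, write $U=U(a,r)$ and list $C(U)$ in order. The first entry is $a$. Any other entry $v$ is a later neighbour of some $u\in U$, and $u\in N[v']$ for an entry $v'\le u<v$. So $v\in N[N[v']]$ for an earlier entry $v'$. At each step there are thus at most $k(\Delta+1)^2\le s^{147h^2}$ ways to extend or end the list. This gives at most $s^{147kh^2}$ possibilities for $C(U)$.

Given $C(U)$, (6) and Lemma 2.1(ii) leave at most $(k(\Delta+1))^{h\chi}\le s^{10kh^2}$ possibilities for $U$. Given $U$, there are at most $(s+1)^k\le s^{2k}$ choices of $C'$. Hence $|\mathcal P_a|\le s^L$.

Now let $T\subseteq r$. As long as $U_1,\dots,U_{i-1}$ do not cover $T$, let $a_i$ be the first uncovered column of $T$, and put $U_i=U(a_i,r)$. The $a_i$ are increasing. They are pairwise non-adjacent, since $U_i$ contains all later neighbours of $a_i$ in $r$. So there are fewer than $k$ of them. The set $Y_i=U_i\cap\bigcup_{j<i}U_j$ is closed, and (6) gives
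$$P_i:=U_i\setminus Y_i=U_i\setminus N[C(Y_i)]\in\mathcal P_{a_i}.$$
The sets $P_i$ are disjoint subsets of $r$ that cover $T$. □

A random half of the columns may be badly unbalanced on some rows. Lemma 3.2 lets us repair all rows at once, while discarding each column with only a small probability.

**Lemma 3.3.** *Let the columns of a matrix have demands in $(0,1]$ and be partitioned into pairs and singletons. Form $W$ by independent fair coins, taking one member of each pair and taking each singleton with probability $1/2$. For every $\mu\ge k$ there is a set $Z$, determined by $W$, such that:*

(i) *$\Pr[a\in Z]\le\mu^{-2}$ for each column $a$;*

(ii) *in every outcome, for every row $r$ and every $\Lambda\ge\max\{\mu,\rho(r)\}$,*
$$\rho\big((r\cap W)\setminus Z\big)\le\rho(r)/2+K_1\lambda\sqrt{\Lambda\ln\Lambda}.$$

**Proof.** Let $\sigma_j=1$ if $j\in W$, and $\sigma_j=-1$ otherwise. For each integer $c\ge0$, put $V_c=\{j:2^{-c-1}<\rho_j\le2^{-c}\}$. For each $c$ and each power of two $s\ge\mu$, apply Lemma 3.2 to the submatrix with columns $V_c$. Put $a\in V_c$ into $Z$ if, for some such $s$ and some $P$ in the corresponding family $\mathcal P_a$,
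$$\sum_{j\in P}\sigma_j\rho_j>2^{-c}\sqrt{2(L+3)|P|\ln s}.\tag{7}$$
Grouped by coin, the left side is a sum of at most $|P|$ independent symmetric terms, each at most $2^{-c}$ in absolute value. By Hoeffding's inequality [13], (7) has probability at most $s^{-L-3}$. Summing over $P$ and $s$ gives $\Pr[a\in Z]\le\frac87\mu^{-3}\le\mu^{-2}$.

For (ii), fix $c$ and let $s$ be the power of two with $2^{c+1}\Lambda\le s<2^{c+2}\Lambda$. Then $r\cap V_c$ is short. Apply Lemma 3.2 with $T=(r\cap V_c)\setminus Z$. Since $a_i\notin Z$, none of the pieces $P_i$ satisfies (7). Also $\sum_i\sqrt{|P_i|}\le\sqrt{ks}$. Hence
$$\rho(T\cap W)\le\sum_i\rho(P_i\cap W)\le\tfrac12\rho(r\cap V_c)+2^{-c-1}\sqrt{2(L+3)ks\ln s}.$$
Since $\sqrt{Lk}=O(\lambda)$, the last term is $O\big(\lambda\,2^{-c/2}\sqrt{\Lambda(c+\ln\Lambda)}\big)$. Summing over $c$ proves (ii). □

By *randomized rounding* of a fractional solution $x$, we mean the scheme of [15]. Independently in each group, column $j$ is chosen with probability $x_j$, and no column is chosen with the remaining probability.

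**Lemma 3.4.** *Let $\varepsilon\in(0,1/2]$. Let $x$ be a fractional solution of an instance on $M$ with $B\ge K_2\lambda^2\varepsilon^{-2}\ln(\lambda/\varepsilon)$, and let $R$ be obtained from $x$ by randomized rounding. Let $S$ be a maximum-weight subset of $R$ that places load at most $(1+\varepsilon)b_i$ on every row $i$. Then $\mathrm E[w(R\setminus S)]\le B^{-2}w^{\mathrm T}x$.*

**Proof.** Both sides are continuous in $x$. Approximating $x$ from below, we may assume that all $x_j$ are multiples of $2^{-\tau}$ for some integer $\tau$. It suffices to couple $R$ with some subset that obeys the load bounds and the weight bound.

Give each group $2^\tau$ tokens, of which $2^\tau x_j$ are copies of column $j$ and the rest are blank. In each group, hold a knockout tournament with a fixed bracket and fair coins. Number the rounds $\ell=\tau,\dots,1$, so that $2^\ell$ tokens per group enter round $\ell$. The non-blank overall winners have the distribution of $R$.

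Initially, every non-blank token is *live*. In round $\ell$, apply Lemma 3.3 with $\mu=2^\ell B$ to the live tokens that enter the round. These are the columns of a matrix derived from $M$. A live token whose opponent is not live is treated as a singleton. Tokens in $Z$ cease to be live, but the tournament continues unchanged. Our subset consists of the live overall winners.

Fix a row $i$. Let $2^\ell b_i\beta_\ell$ be the load placed on it by the live tokens entering round $\ell$, and let $b_i\beta_0$ be the load of the live overall winners. Then $\beta_\tau\le1$. As long as $\beta_\ell\le2$, Lemma 3.3(ii) with $\Lambda=2^{\ell+1}b_i$ gives
$$\beta_{\ell-1}\le\beta_\ell+4K_1\lambda\sqrt{\frac{\ln\Lambda}{\Lambda}}\le\beta_\ell+4K_1\lambda\sqrt{\frac{\ln(2^{\ell+1}B)}{2^{\ell+1}B}}.$$
These increments sum to $O(\lambda\sqrt{(\ln B)/B})$, which is at most $\varepsilon$ if $K_2$ is large enough. By induction, $\beta_\ell\le1+\varepsilon$ for all $\ell$, including $\ell=0$.

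A given token enters round $\ell$ with probability $2^{\ell-\tau}$. Conditional on the earlier rounds, it then lies in $Z$ with probability at most $(2^\ell B)^{-2}$. The coins of the remaining $\ell-1$ rounds are independent of this event. So the token is an overall winner that has ceased to be live with probability at most
$$\sum_{\ell\ge1}2^{\ell-\tau}(2^\ell B)^{-2}2^{1-\ell}\le2^{-\tau}B^{-2}.$$
Multiplying by the weights and summing over the tokens completes the proof. □

It remains to handle small capacities. Let $f(s)$ be the least number with the following property: in every matrix whose rows have at most $s$ columns, and for all non-negative weights, some set of columns has a $1/f(s)$ fraction of the total weight and meets each row at most $h$ times.

**Lemma 3.5.** *For $s\ge k$,*
$$f(s)\le s\,\Gamma_h(M)\qquad\text{and}\qquad f(s)\le(s^{72h^2}+1)(h\chi)^{20k}.$$

**Proof.** The first bound holds because giving every column the value $1/s$ is fractionally feasible at capacity $h$.

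For the second, the graph of Lemma 3.1 can be properly coloured with $\Delta+1$ colours. Its heaviest colour class meets every row fewer than $k$ times. Thus $f(s)\le(\Delta+1)f(k)$, and it remains to bound $f(k)$. We have $f(h+1)\le\chi$ by Lemma 2.1(i). We claim that for $m\ge h+2$ and $\varphi\ge\max\{2,f(m-1)\}$,
$$f(m)\le80\chi\varphi\log_2\varphi.\tag{8}$$

Consider a matrix whose rows have at most $m$ columns. Let $R$ contain each column independently with probability $1/2$. Apply the definition of $f(m-1)$, in its minimax form, to the columns of $R$ and the rows that meet $R$ at most $m-1$ times. We get a random set $I\subseteq R$ that contains each column of $R$ with conditional probability exactly $1/\varphi$, and that meets each of these rows at most $h$ times. Consequently, *every row that meets $I$ more than $h$ times is contained in $R$.*

Let $X$ contain each column of $I$ independently with probability $\delta=1/(20\log_2\varphi)$. Order the columns by Lemma 2.2, with $q=\delta/(2\varphi)$. Let $Z$ be the set of columns $v$ that lie in a row together with $h+1$ columns of $X$ preceding $v$. The event $v\in Z$ is determined by $X_{<v}$, and it implies $v\in R$. Therefore $\mathrm{MI}(R_v;X_{<v})\ge\Pr[v\in Z]\ln2$, and
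$$\Pr[v\in Z]\le q\log_2(\mathrm e/q)=\frac{\delta}{2\varphi}\log_2(40\mathrm e\,\varphi\log_2\varphi)\le\frac1{4\varphi}.$$

Put $J=X\setminus Z$. The coin that admits $v$ to $X$ is independent of $I$ and $X_{<v}$, so
$$\Pr[v\in J]=\delta\Pr[v\in I\setminus Z]\ge\frac{\delta}{4\varphi}.$$
No row contains $h+2$ columns of $J$, because the last of them would be in $Z$. Hence every independent set of $\mathcal H(J)$ meets each row at most $h$ times. One such set has weight at least $w(J)/\chi$, and taking expectations proves (8).

Finally, we show by induction that $f(m)\le y^{20m}$ for $h+1\le m\le k$, where $y=h\chi\ge2$. Take $\varphi=y^{20(m-1)}$ in (8). Since $k\le9y$, we have $80\chi\log_2\varphi\le14400y^3\le y^{20}$, as required. □

**Theorem 3.1.** *There are absolute constants $K_3,K_4$ such that the following holds. Let $M$ be a 0/1 matrix, let $h\ge1$ be an integer, and put $\lambda=h^2\chi_h(M)$. Consider any CPIP or LCRP on $M$ with demands at most 1 and smallest capacity $B$.*

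(i) *If $B\ge h$, the integrality gap is at most*
$$\min\big\{\lambda^{K_3\lambda},\ K_3\,\Gamma_h(M)\,\lambda^2\ln^2\lambda\big\}.$$
*If a polynomial-time algorithm attains $1/\alpha$ of the LP optimum on the programs defining $\Gamma_h(M)$, then a feasible solution of expected value at least $y^*/(K_3\alpha\lambda^2\ln^2\lambda)$ can be found in randomized polynomial time.*

(ii) *If $\varepsilon\in(0,1/2]$ and $B\ge K_4\lambda^2\varepsilon^{-2}\ln(\lambda/\varepsilon)$, a feasible solution of expected value at least $(1-\varepsilon)y^*$ can be found in randomized polynomial time. The algorithm needs to know neither $h$ nor $\chi_h(M)$.*

**Proof.** Let $x^*$ be an optimal LP solution. We prove (ii) first.

(ii) Put $\eta=\varepsilon/4$. The algorithm has three steps.

1. Apply randomized rounding to $x=(1-2\eta)x^*$, obtaining a set $R$.
2. Find $z\in[0,1]^R$ maximizing $\sum_{j\in R}w_jz_j$ subject to the capacities $(1-\eta)b$.
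3. Output $J=\{j\in R:z_j\ge1-\eta\}$.

The output is always feasible. Indeed, $R$ has at most one column in each group, and the indicator vector of $J$ is at most $z/(1-\eta)$.

The vector $x$ is feasible for the capacities $(1-2\eta)b$. If $K_4$ is large enough, Lemma 3.4 applies to these capacities with parameter $\eta$. It gives $S\subseteq R$ with loads at most $(1+\eta)(1-2\eta)b\le(1-\eta)b$ and with $\mathrm E[w(R\setminus S)]\le\eta^2w^{\mathrm T}x$. The set $S$ is feasible in Step 2, so
$$\eta\,w(R\setminus J)\le\sum_{j\in R}w_j(1-z_j)\le w(R\setminus S).$$
Therefore $\mathrm E[w(J)]\ge(1-\eta)w^{\mathrm T}x\ge(1-\varepsilon)y^*$.

For a CPIP, split $x_j$ into $\lfloor x_j\rfloor$ copies of value 1 and at most one fractional copy. Store the copies in $R$ by their multiplicity. Step 2 has an optimal solution that is equal on all copies of a column, so the running time is polynomial even if the $d_j$ are given in binary.

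(i) Let $B_0=2^\nu$ be the least power of two that satisfies the hypothesis of (ii) with $\varepsilon=1/2$. Then $B_0=O(\lambda^2\ln\lambda)$, and we may assume $B_0\ge k$. Partition the columns into the classes $V_c=\{j:2^{-c-1}<\rho_j\le2^{-c}\}$ for $0\le c<\nu$, and $V_\nu=\{j:\rho_j\le2^{-\nu}\}$. Let $y_c$ be the contribution of $V_c$ to $y^*$.

For $V_\nu$, multiply all demands and capacities by $2^\nu$. Part (ii) then gives a solution of value at least $y_\nu/2$.

For $c<\nu$, give the columns of $V_c$ demand 1, and use the capacities $b_i'=\lfloor2^cb_i\rfloor\ge h$. Every solution of this new instance is feasible for the original one. The restriction of $x^*/4$ to $V_c$ is fractionally feasible for it, because its load on row $i$ is at most $2^{c-1}b_i\le b_i'$.

Raise each capacity $b_i'<B_0$ to $B_0$, and apply (ii). We obtain a set $S$ with $w(S)\ge y_c/8$. It satisfies the unraised capacities, and it meets each raised row at most $B_0$ times. By the definition of $f$, some subset of $S$ has weight at least $w(S)/f(B_0)$ and meets each raised row at most $h$ times. This subset is feasible.

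The best of these $\nu+1$ solutions has value at least
$$\frac{y^*}{2+8\nu f(B_0)}.\tag{9}$$
Since $\nu=O(\ln\lambda)$ and $h^2+k=O(\lambda)$, the two bounds of Lemma 3.5 give the two bounds on the gap.

For the algorithmic statement, run the given algorithm on $S$ and the raised rows. It loses a factor of at most $\alpha B_0$ in place of $f(B_0)$, and (9) then holds in expectation. The value of $\nu$ need not be known. A pattern with $n$ columns has $\chi_h\le\max\{2,n\}$, so we can try every $\nu=O(\log(2nh))$; each trial returns a feasible solution. □

For a class $\mathcal M$ of 0/1 matrices and a real $B\ge1$, let $\mathrm{gap}_{\mathcal M}(B)$ be the supremum of the integrality gaps of instances on members of $\mathcal M$ with demands at most 1 and capacities at least $B$.

**Corollary 3.1.** *For every class $\mathcal M$:*

(i) *$\mathrm{gap}_{\mathcal M}(B)$ is finite if and only if $\chi_{\lfloor B\rfloor}$ is bounded on $\mathcal M$.*

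(ii) *Either $\mathrm{gap}_{\mathcal M}(B)=\infty$ for all $B$, or $\mathrm{gap}_{\mathcal M}(B)=1+O(\sqrt{(\ln B)/B})$ as $B\to\infty$, with a constant depending on $\mathcal M$. In the second case, a randomized polynomial-time algorithm attains this ratio in expectation.*

**Proof.** Let $h=\lfloor B\rfloor$. The instances used to prove (1) have the same integral solutions at capacity $B$ as at capacity $h$. So $\mathrm{gap}_{\mathcal M}(B)\ge\chi_h(M)/2$ for every $M\in\mathcal M$. The converse is Theorem 3.1(i).

If the gap is finite for one $B$, then some fixed $\chi_h$ is bounded on $\mathcal M$. Now apply Theorem 3.1(ii) with $\varepsilon$ a sufficiently large multiple of $\sqrt{(\ln B)/B}$. □

The parameter $\chi_1$ also behaves well when several systems of constraints are imposed together.

**Corollary 3.2.** *Suppose that the rows of $M$ come partitioned into $\ell$ balanced matrices. Then CPIPs and LCRPs on $M$ with demands at most 1 and $B\ge1$ have a randomized polynomial-time $2^{O(\ell^2)}$-approximation relative to the LP. For $\varepsilon\in(0,1/2]$, expected value $(1-\varepsilon)y^*$ is attained once $B$ is at least an absolute constant times $4^\ell\varepsilon^{-2}\ln(2^\ell/\varepsilon)$.*

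**Proof.** Take $h=1$. Each graph $\mathcal H(U)$ is a union of $\ell$ bipartite graphs, so $\chi_1(M)\le2^\ell$. The second claim is then Theorem 3.1(ii).

For the first claim, follow the proof of Theorem 3.1(i) with $B_0=2^{O(\ell)}$. For a balanced matrix, the polytope of set packing is integral [4,11]. So one LP computation finds a subset of $S$, of weight at least $w(S)/B_0$, that meets each raised row of one balanced part at most once. Treating the $\ell$ parts in turn loses a factor of at most $B_0^\ell$, which replaces $f(B_0)$ in (9). □

Both standing assumptions are needed for these results. Without the no-bottleneck assumption, the gap is unbounded already for routing on a path [1], where the pattern is totally unimodular. Without column restriction, the pattern says nothing: all-ones matrices have $\chi_h=2$, and any packing program acquires such a pattern when its zero entries are perturbed.

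We have not determined the best dependence on $\chi_h$. In Theorem 3.1(ii) with $h=1$, the capacity must grow at least linearly in $\chi_1$. Indeed, the matrix whose rows are all subsets of $n\ge2$ columns has $\chi_1=n$, and its gap at an integral capacity $B<n$ is at least $n/(B+1)$. It remains open whether linear growth suffices. It also remains open whether the bound $\lambda^{O(\lambda)}$ in part (i) can be made polynomial. In view of the hardness of independent set [12], it would also be interesting to know whether bounded $\chi_h$ alone yields an efficient constant-factor algorithm at capacity $h$.
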